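# Restarted proximal steps and the complexity of global minimization under Hessian eigenvalue bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global unconstrained minimization of a nonconvex $C^2$ function is studied under two hypotheses. A global minimizer lies within distance $R$ of a given point, and the $j$th largest Hessian eigenvalue is at most $\Lambda_j\ge0$ wherever the function is within $\varepsilon$ of its minimum. The eigenvectors may vary arbitrarily. With $D=\prod_j(1+R^2\Lambda_j/\varepsilon)$, we prove: (i) a sharp Gaussian inequality for the Moreau envelope, by which $O(D)$ random trials find a global $\varepsilon$-minimizer with constant probability; (ii) a lower bound of a fixed power of $D$ for every randomized method that uses local information, once $R^2\Lambda_1/\varepsilon$ exceeds an absolute constant; (iii) the exact order $\varepsilon^{-k/2}$, uniformly in the dimension, for a fixed number $k$ of bounded positive eigenvalues, and the exact order $\varepsilon^{-k/3}$ if the Hessian is also Lipschitz, attained by one truncated proximal Newton step per trial; (iv) that a random affine subspace of dimension $O(1+\log D)$ contains a global $\varepsilon$-minimizer with constant probability.

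**Keywords:** Proximal point algorithms; degenerate problems; nonconvex problems; global minimization; evaluation complexity; random embeddings.

**AMS Classification:** 65K05; 90C26; 90C60.

## 1 Introduction

Proximal regularization, which goes back to Martinet [12] and Rockafellar [15], is a usual remedy for minimization problems with singular Hessians or nonisolated solutions. Hager and Zhang [8] and Fuentes, Malick and Lemaréchal [7] developed it for smooth problems of this kind. Santos and Silva [16] combined it with truncated conjugate gradients in the Algorithm INPPA, which needs no convexity. Their analysis treats degeneracy as an obstacle, and its conclusion is stationarity. We ask what degeneracy does to the cost of finding a *global* minimizer.

Two lines of work bear on this question. The first concerns global minimization. In $\mathbb R^n$, its worst-case cost is of order $\varepsilon^{-n/2}$ for a Lipschitz gradient and $\varepsilon^{-n/3}$ for a Lipschitz Hessian [14]. Wang et al. [19] and Cartis, Massart and Otemissov [2, 3] reduce the dimension from $n$ to $k$ when the objective is constant along a *fixed* subspace of codimension $k$.

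The second line assumes only that the Hessian has few large eigenvalues at each point. Liu et al. [11] and Doikov, Stich and Jaggi [6] obtain faster methods under such hypotheses. For nonconvex functions, they assume a Lipschitz Hessian and reach first- or second-order stationary points.

In this work we show that pointwise eigenvalue bounds determine the complexity of global minimization. Suppose that a minimizer lies within distance $R$ of $x_0$, and that $\lambda_j(\nabla^2f(x))\le\Lambda_j$ at the $\varepsilon$-minimizers of $f$. If $R^2\Lambda_1/\varepsilon$ exceeds an absolute constant, the logarithm of the optimal number of evaluations is, up to absolute constants,

$$\sum_j\log\left(1+R^2\Lambda_j/\varepsilon\right).$$

The cost is therefore bounded independently of $n$ exactly when the sequence $\{\Lambda_j\}$ is summable. If $f$ is weakly convex or has a Lipschitz Hessian, a proximal step with a suitable parameter $t$ replaces $\Lambda_j$ by $\Lambda_j/(1+t\Lambda_j)$, and the resulting bound is optimal in the same sense. To our knowledge, these are the first matching bounds for global minimization under pointwise spectral hypotheses.

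It is the number of *positive* eigenvalues that matters. Our hard instances have at most one negative eigenvalue at each point. This contrasts with indefinite quadratic programming, where few negative eigenvalues make approximation easy [18].

The main tool compares a Gaussian average of $\exp(-f/\beta)$ with the Moreau envelope. This is the vanishing viscosity approximation of a Hamilton–Jacobi equation. It was used for global minimization by Heaton, Wu Fung and Osher [9], and its sharp dimension-dependent error was found by Chaintron and Daudin [4]. Our touching argument is standard in viscosity theory [5]. The new step is to retain the whole Hessian spectrum at the proximal point. The lower bound follows the hidden-well idea of [14], with a randomly rotated anisotropic well.

Sect. 2 contains two auxiliary lemmas. The algorithm and the assumptions are given in Sect. 3. The Gaussian inequalities and the upper bounds are proved in Sect. 4, and the lower bounds in Sect. 5. Final remarks are made in Sect. 6, and an Appendix states two results quoted from the literature.

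## 2 Preliminaries

The problem is

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f\in C^2$ attains its minimum $f_*$ on a nonempty set $S$. We write $d(y):=\operatorname{dist}(y,S)$, and $\lambda_1(x)\ge\dots\ge\lambda_n(x)$ for the eigenvalues of $\nabla^2f(x)$. The norm is Euclidean, $\Delta$ is the Laplacian in the space variable, and $Z$ is a standard Gaussian vector in $\mathbb R^n$.

For $r>0$, the proximal subproblem and its optimal value, the Moreau envelope, are

$$F_r(y):=\min_{x\in\mathbb R^n}\Big\{f(x)+\frac1{2r}\|x-y\|^2\Big\}.\tag{2}$$

We set $F_0:=f$. Global solutions $p$ of (2) exist and satisfy $\|p-y\|^2\le2r(f(y)-f_*)$. Hence $F_r(y)$ is jointly continuous on $\mathbb R^n\times[0,\infty)$.

The envelope need not be differentiable, but its Laplacian is bounded above in the following sense.

**Lemma 2.1.** *Let $r>0$, let $\varphi$ be $C^2$ near $y$, and suppose that $F_r-\varphi$ has a local minimum at $y$. If $p$ is a global solution of (2), then $1+r\lambda_j(p)>0$ for all $j$, and*

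$$\nabla\varphi(y)=\frac{y-p}{r},\qquad\Delta\varphi(y)\le\sum_{j=1}^n\frac{\lambda_j(p)}{1+r\lambda_j(p)}.$$

*Proof.* The function $(x,y')\mapsto f(x)+\|x-y'\|^2/(2r)-\varphi(y')$ is at least $F_r(y')-\varphi(y')$, with equality at $(p,y)$. It therefore has a local minimum there. Differentiation in $y'$ gives the gradient formula.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\nabla^2f(p)$. The second-order condition along $(av_j,v_j)$ reads

$$v_j^\top\nabla^2\varphi(y)v_j\le a^2\lambda_j(p)+(a-1)^2/r\qquad\text{for all }a\in\mathbb R.$$

The right-hand side is bounded below only if $1+r\lambda_j(p)>0$, and its minimum is then $\lambda_j(p)/(1+r\lambda_j(p))$. Summing over $j$ completes the proof. □

We say that a $C^2$ function $\psi$ *touches $w$ from above* at a point if $\psi\ge w$ near that point, with equality at the point. The next lemma is the usual comparison principle for the heat equation.

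**Lemma 2.2.** *Let $\beta>0$, and let $w$ be bounded and continuous on $\mathbb R^n\times[0,\infty)$. Suppose that $\psi_s\le\frac\beta2\Delta\psi$ at every point $(y,s)$, $s>0$, at which a function $\psi$ touches $w$ from above. Then*

$$w(y,s)\le u(y,s):=\mathbb E\,w(y+\sqrt{\beta s}\,Z,0).$$

*Proof.* The function $u$ is bounded and continuous, and it is a smooth solution of $u_s=\frac\beta2\Delta u$ for $s>0$. For $\eta>0$, put $\psi:=u+\eta(\|y\|^2+(n\beta+1)s)$, so that $\psi_s-\frac\beta2\Delta\psi=\eta$.

The difference $w-\psi$ attains its maximum. This cannot happen at $s>0$, since $\psi$ plus a constant would then touch $w$ from above. At $s=0$ the difference is nonpositive. Thus $w\le\psi$, and we let $\eta\downarrow0$. □

## 3 The algorithm

Fix a tolerance $\varepsilon>0$. The algorithm draws Gaussian points and takes one local step from each. The proximal parameter $t$ and the step from $y$ to $x$ depend on what is known about $f$. We consider three settings.

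**(A)** *No further regularity.* Take $t=0$ and $x=y$.

**(B)** *Weak convexity:* $\nabla^2f\succeq-\rho I$ on $\mathbb R^n$, with $\rho>0$. Take $t=1/(2\rho)$, which makes (2) strongly convex. Let $x$ be any point with

$$\|\nabla f(x)+(x-y)/t\|^2\le2\rho\varepsilon.$$

**(C)** *Lipschitz Hessian* on $\mathbb R^n$, with constant $M>0$ in the operator norm. Put

$$b:=(\varepsilon/M)^{1/3},\qquad\nu:=Mb,\qquad t:=1/(8\nu).$$

As in [16], apply the conjugate gradient method of Steihaug [17] (see the Appendix) to

$$\Big(\nabla^2f(y)+\frac1tI\Big)s=-\nabla f(y).\tag{3}$$

Use the radius $b$ and at most $\kappa+1$ iterations, where $\kappa$ is defined below, and set $x=y+s$.

**Algorithm RPPA (Restarted Proximal Point Algorithm)**

*Initialization.* Given $x_0\in\mathbb R^n$, $\varepsilon>0$, $\sigma>0$ and an integer $N\ge1$, choose $t$ according to (A), (B) or (C).

For $i=1,\dots,N$ do

1. Draw $y_i=x_0+\sigma Z_i$, where $Z_i$ is an independent copy of $Z$.
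2. Compute $x_i$ by the local step from $y_i$, and evaluate $f(x_i)$.

Return a point $x_i$ with the least value of $f$.

The analysis uses two assumptions.

**Assumption A1.** The function $f$ is $C^2$ and attains its minimum, and $d(x_0)\le R$ for a given $R>0$.

**Assumption A2.** There are given numbers $\Lambda_1\ge\dots\ge\Lambda_n\ge0$ such that $\lambda_j(x)\le\Lambda_j$ for all $j$ and all $x$ in

$$\Omega:=\{x: f(x)<f_*+\varepsilon\}.$$

In settings (B) and (C), the value $\Lambda_j=+\infty$ is allowed.

In setting (C), $\kappa$ is the number of indices with $\Lambda_j>\nu$. In all settings we write

$$\mu_j:=\frac{\Lambda_j}{1+t\Lambda_j},\qquad D(\theta):=\prod_{j=1}^n(1+\theta\mu_j),\qquad\theta_0:=\frac{R^2}{\varepsilon},\tag{4}$$

with $\mu_j=1/t$ if $\Lambda_j=+\infty$.

**Remark 3.1.** *Assumption A2 restricts neither the eigenvectors nor the negative eigenvalues. A function of $k$ linear forms has $\lambda_{k+1}\le0$. So does $\sum_{i\le k}\phi_i(g_i(x))$, with $g_i$ concave, $\phi_i$ nondecreasing and both $C^2$, since its Hessian is negative semidefinite up to a matrix of rank at most $k$. Each summand may also be replaced by a finite sum of such terms with disjoint supports. In general, these functions are not constant along any direction.*

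### 3.1 The local step is effective

We call a starting point *successful* if it belongs to

$$\mathcal G:=\{y:F_t(y)<f_*+\varepsilon\}.$$

The next result shows that one successful starting point is enough.

**Proposition 3.2.** *Suppose that Assumptions A1 and A2 hold. In each of the three settings, the local step from $y\in\mathcal G$ produces a point $x$ with $f(x)<f_*+2\varepsilon$.*

*Proof.* In setting (A), $\mathcal G=\Omega$. In setting (B), the objective of (2) is $\rho$-strongly convex, so the stopping test gives $f(x)\le F_t(y)+\varepsilon$.

Consider setting (C), and note that $\nu b^2=Mb^3=\varepsilon$. Let $p$ solve (2) with $r=t$, and put $u:=p-y$. Then $p\in\Omega$ and $\|u\|^2<2t\varepsilon=b^2/4$.

Suppose that $\lambda:=\lambda_n(p)<0$. Choose a corresponding unit eigenvector $v$ with $\nabla f(p)^\top v\le0$. Taylor's formula gives

$$f_*\le f\big(p+2|\lambda|v/M\big)\le f(p)-\frac{2|\lambda|^3}{3M^2},$$

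so that $|\lambda|^3<\frac32\nu^3$. In all cases, then, $\lambda_n(p)\ge-\frac32\nu$.

Let $B:=\nabla^2f(y)+8\nu I$ be the matrix of (3). Since $\|\nabla^2f(y)-\nabla^2f(p)\|\le\nu/2$, we have $B\succeq6\nu I$, and at most $\kappa$ eigenvalues of $B$ exceed $10\nu$.

Let $s_*$ minimize $q(s):=f(y)+\nabla f(y)^\top s+\frac12s^\top Bs$. From $\nabla f(p)+u/t=0$ we obtain $\|\nabla q(u)\|\le\frac M2\|u\|^2\le\nu b/8$. Hence $\|s_*-u\|\le b/48$ and $\|s_*\|<b$. Moreover,

$$q(s_*)\le q(u)\le F_t(y)+\frac M6\|u\|^3\le F_t(y)+\frac\varepsilon{48}.$$

By Theorem 7.1, the conjugate gradient iterates meet neither nonpositive curvature nor the boundary. In that theorem, take

$$P(\lambda)=\Big(1-\frac\lambda{8\nu}\Big)\prod_i\Big(1-\frac\lambda{\omega_i}\Big),$$

where the $\omega_i$ are the eigenvalues of $B$ above $10\nu$. This polynomial has degree at most $\kappa+1$, vanishes at each $\omega_i$, and satisfies $|P|\le1/4$ on $[6\nu,10\nu]$. The computed step therefore satisfies

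$$q(s)-q(s_*)\le\frac12\cdot\frac{10\nu}{16}\,b^2=\frac{5\varepsilon}{16}.$$

Finally, $f(y+s)\le q(s)+Mb^3/6\le F_t(y)+\varepsilon/2<f_*+2\varepsilon$. □

## 4 Global convergence

It remains to bound the Gaussian measure of $\mathcal G$ from below. If one matrix with eigenvalues $\Lambda_j$ dominated all the Hessians, this would reduce to a Gaussian integral of a quadratic. The main inequality says that the same bound holds when the eigenvectors move.

**Theorem 4.1.** *Suppose that Assumptions A1 and A2 hold, and let*

$$V(y,s):=\min\{F_{t+s}(y)-f_*,\ \varepsilon\}.$$

*Then, for all $y\in\mathbb R^n$ and $\beta,\theta>0$,*

$$\mathbb E\exp\Big(-\frac1\beta V\big(y+\sqrt{\beta\theta}\,Z,\,0\big)\Big)\ \ge\ D(\theta)^{-1/2}\exp\Big(-\frac1\beta V(y,\theta)\Big).\tag{5}$$

*Proof.* We apply Lemma 2.2 to the positive, bounded and continuous function

$$w(y,s):=D(s)^{-1/2}\exp(-V(y,s)/\beta).$$

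Let $\psi$ touch $w$ from above at $(y,s)$, with $s>0$. Near this point, write $\psi=D^{-1/2}\exp(-\varphi/\beta)$. Then $\varphi\le V$, with equality at $(y,s)$, and

$$\frac\beta\psi\Big(\psi_s-\frac\beta2\Delta\psi\Big)=-\Big(\varphi_s+\frac12\|\nabla\varphi\|^2\Big)+\frac\beta2\Big(\Delta\varphi-\frac{D'(s)}{D(s)}\Big).\tag{6}$$

We must show that (6) is nonpositive at $(y,s)$.

First, suppose that $V(y,s)=\varepsilon$. Then $\varphi$ has a local maximum at $(y,s)$, so $\varphi_s=0$, $\nabla\varphi=0$ and $\Delta\varphi\le0$. Since $D'\ge0$, the claim follows.

Now suppose that $V(y,s)<\varepsilon$, so that the truncation is inactive nearby. Put $r:=t+s$, and let $p$ solve (2). Then $p\in\Omega$. The function

$$s'\mapsto f(p)-f_*+\frac{\|p-y\|^2}{2(t+s')}-\varphi(y,s')$$

is nonnegative near $s$ and vanishes at $s$. Together with Lemma 2.1, this gives

$$\varphi_s=-\frac{\|p-y\|^2}{2r^2}=-\frac12\|\nabla\varphi\|^2.$$

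The map $\lambda\mapsto\lambda/(1+r\lambda)$ is increasing on $(-1/r,\infty)$, with limit $1/r$. Lemma 2.1 and Assumption A2 therefore give

$$\Delta\varphi\le\sum_j\frac{\lambda_j(p)}{1+(t+s)\lambda_j(p)}\le\sum_j\frac{\mu_j}{1+s\mu_j}=\frac{D'(s)}{D(s)}.$$

Thus (6) is nonpositive in this case as well, and Lemma 2.2 yields (5). □

**Remark 4.2.** *If the eigenvalue bounds hold on all of $\mathbb R^n$, letting $\varepsilon\to\infty$ removes the truncation. Inequality (5) then becomes an equality for convex quadratics with eigenvalues $\Lambda_j$, so the factor $D(\theta)^{-1/2}$ is sharp.*

When there are at most $k$ positive eigenvalues, an exact comparison holds for the solution set itself. It needs only the weaker condition

$$\sum_{j>k}\lambda_j(x)\le0\qquad\text{for all }x\in\Omega,\tag{7}$$

where $1\le k\le n$. The following lemma is a Laplacian bound for the squared distance, of the kind familiar for minimal submanifolds (cf. [1]).

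**Lemma 4.3.** *Suppose that Assumption A1 and (7) hold, and put $h:=d^2/2$. If $\varphi$ is $C^2$ and $h-\varphi$ has a local minimum at $y$, then $\|\nabla\varphi(y)\|^2=2h(y)$ and $\Delta\varphi(y)\le k$.*

*Proof.* Let $p\in S$ be nearest to $y$. Then $\frac12\|\cdot-p\|^2-\varphi$ has a local minimum at $y$, which proves the first claim. For the second, we may subtract $\|\cdot-y\|^4$ from $\varphi$ and assume that the minimum of $h-\varphi$ is strict.

The functions

$$h_r:=r(F_r-f_*)=\min_x\Big\{r(f(x)-f_*)+\frac12\|x-\cdot\|^2\Big\}$$

increase with $r$ and are at most $h$. At a fixed argument, the minimizers stay bounded as $r\to\infty$, and their limit points lie in $S$. Thus $h_r\to h$ pointwise, and locally uniformly by Dini's theorem.

Consequently, $h_r-\varphi$ has local minimizers $y_r\to y$. The associated solutions $p_r$ of (2) satisfy $f(p_r)-f_*\le h(y_r)/r$, so they lie in $\Omega$ for large $r$. Apply Lemma 2.1 to $\varphi/r$, and use $a/(1+a)\le\min\{1,a\}$ for $a>-1$:

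$$\Delta\varphi(y_r)\le\sum_j\frac{r\lambda_j(p_r)}{1+r\lambda_j(p_r)}\le k+r\sum_{j>k}\lambda_j(p_r)\le k.$$

Letting $r\to\infty$ completes the proof. □

The next theorem shows that $S$ is at least as easy to approach as an affine subspace of codimension $k$ at the same distance.

**Theorem 4.4.** *Suppose that Assumption A1 and (7) hold. Let $Z'$ be standard Gaussian in $\mathbb R^k$, and let $\mathbf e\in\mathbb R^k$ be a unit vector. Then, for all $y\in\mathbb R^n$ and $\sigma,\delta>0$,*

$$\mathbb P\big(d(y+\sigma Z)\le\delta\big)\ \ge\ \mathbb P\big(\|d(y)\mathbf e+\sigma Z'\|\le\delta\big).\tag{8}$$

*Proof.* Let $\chi:[0,\infty)\to[0,1]$ be continuous, nonincreasing and nonconstant. Define

$$G(\xi,s):=\mathbb E\,\chi\Big(\frac12\big\|\sqrt{2\xi}\,\mathbf e+\sqrt s\,Z'\big\|^2\Big),\qquad\xi,s\ge0.$$

For $s>0$, the Poisson representation of the noncentral chi-square law gives

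$$G(\xi,s)=e^{-\xi/s}\sum_{i\ge0}\frac{(\xi/s)^i}{i!}\,c_i,\qquad c_i:=\mathbb E\,\chi(s\Gamma_i),$$

where $\Gamma_i$ has the Gamma law with shape $k/2+i$ and unit scale. The $c_i$ are bounded and strictly decreasing. Hence $G(\cdot,s)$ extends to an entire function, and termwise differentiation shows that $G_\xi<0$ for $\xi\ge0$. Since $G(\|v\|^2/2,s)$ solves the heat equation in $v\in\mathbb R^k$,

$$2G_s=2\xi G_{\xi\xi}+kG_\xi.$$

Put $w(y,s):=G(h(y),s)$, which is bounded and continuous. Let $\psi$ touch $w$ from above at $(y,s)$, with $s>0$. Then $\psi_s=G_s$ at this point. Because $G_\xi<0$, we can write $\psi(\cdot,s)=G(\varphi(\cdot),s)$ near $y$, where $\varphi$ is $C^2$, $\varphi\le h$ and $\varphi(y)=h(y)$. By Lemma 4.3,

$$\Delta\psi=G_{\xi\xi}\|\nabla\varphi\|^2+G_\xi\Delta\varphi\ge2hG_{\xi\xi}+kG_\xi=2\psi_s.$$

Lemma 2.2 with $\beta=1$ now gives $\mathbb E\,\chi(h(y+\sigma Z))\ge G(h(y),\sigma^2)$. Letting $\chi$ decrease to the indicator of $[0,\delta^2/2]$ proves (8). □

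**Remark 4.5.** *Klartag [10] proved (8), by stochastic localization, for nonempty zero sets of holomorphic maps $c:\mathbb C^m\to\mathbb C^l$, $l\le m$. That is the case $f=\|c\|^2$, $k=2l$, of Theorem 4.4. Indeed, on $\ker c'(x)$ the Hessian form of $f$ changes sign under $v\mapsto iv$. It thus has zero trace on a real subspace of codimension $2l$, which implies (7).*

The convergence of the Algorithm RPPA to the global minimum value is established next.

**Theorem 4.6.** *Suppose that Assumptions A1 and A2 hold, in setting (A), (B) or (C), and let $\pi_\sigma:=\mathbb P(x_0+\sigma Z\in\mathcal G)$. The Algorithm RPPA returns a point with $f<f_*+2\varepsilon$ with probability at least $1-\exp(-N\pi_\sigma)$. Moreover:*

*i) if $K\ge1$ and $\sigma^2=KR^2/\log(4D(K\theta_0))$, then*

$$\pi_\sigma\ge\big(4D(K\theta_0)\big)^{-(1+1/K)/2};\tag{9}$$

*ii) if $\Lambda_j=0$ for $j>k$, $\mu_1\theta_0\ge1$ and $\sigma^2=R^2/k$, then*

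$$\pi_\sigma\ge(100\,\mu_1\theta_0)^{-k/2}.\tag{10}$$

*Proof.* The first assertion follows from Proposition 3.2 and independence.

For (i), put $\theta:=K\theta_0$, $\ell:=\log(4D(\theta))$ and $\beta:=\varepsilon/\ell$, so that $\beta\theta=\sigma^2$. At $y=x_0$, the left-hand side of (5) is at most $\pi_\sigma+e^{-\ell}$. Also, $V(x_0,\theta)\le R^2/(2\theta)=\varepsilon/(2K)$ and $D(\theta)^{-1/2}=2e^{-\ell/2}$. Therefore

$$\pi_\sigma\ge2e^{-\ell(1+1/K)/2}-e^{-\ell}\ge e^{-\ell(1+1/K)/2},$$

which is (9).

For (ii), put $\delta:=\sqrt{\varepsilon/\mu_1}\le R$. We first show that

$$F_t(y)-f_*\le\mu_1d(y)^2/2\qquad\text{whenever }d(y)\le\delta,$$

so that all such points belong to $\mathcal G$. This is immediate if $\Lambda_1=+\infty$. Otherwise, let $p\in S$ be nearest to $y$, and put $u:=(y-p)/(1+t\Lambda_1)$. As long as the segment from $p$ to $p+u$ stays in $\Omega$, Taylor's formula gives $f-f_*\le\Lambda_1\|u\|^2/2\le\varepsilon/2$ on it. Hence the segment never leaves $\Omega$. If $t=0$, then $p+u=y$ and the claim follows. If $t>0$, it follows by taking $x=p+u$ in (2).

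Condition (7) holds, so Theorem 4.4 applies. The ball of radius $\delta$ about the origin of $\mathbb R^k$ contains a cube of side $2\delta/\sqrt k$. On this ball, the density of $d(x_0)\mathbf e+\sigma Z'$ is at least $(2\pi R^2/k)^{-k/2}e^{-2k}$. Thus

$$\pi_\sigma\ge\Big(\sqrt{2/\pi}\;e^{-2}\,\delta/R\Big)^k\ge\big(\delta/(10R)\big)^k,$$

which is (10). □

The iterates of INPPA never exceed the initial objective value [16, Proposition 3.9]. One may therefore run INPPA from the returned point without losing the guarantee.

The last result of this section extends the random embedding principle of [19, 3] to functions with no constant direction, for approximate minimizers. It combines (9) with a noise stability theorem of Neeman [13].

**Theorem 4.7.** *Suppose that Assumptions A1 and A2 hold, in setting (A), (B) or (C). Let $W$ be an $n\times m$ matrix of independent standard Gaussians, and let $\sigma^2=R^2/\log(4D(\theta_0))$. With probability at least $1-4D(\theta_0)e^{-m/7}$, there is a unit vector $z\in\mathbb R^m$ with $x_0+\sigma Wz\in\mathcal G$. In setting (A), this means that*

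$$\min_{\|z\|\le1}f(x_0+\sigma Wz)<f_*+\varepsilon.$$

*Proof.* We may assume that $\pi_\sigma<1$. Let $a$ be the number that a standard normal variable exceeds with probability $\pi_\sigma$. By (9) with $K=1$, we have $a\le a_0:=\sqrt{2\log(4D(\theta_0))}$.

Take a finite set of unit vectors $z$ with nonnegative entries. The vectors $Wz$ are standard Gaussian, with cross-covariances $(z^\top z')I$, where $z^\top z'\ge0$. Let $g^\top$ be the first row of $W$. By Theorem 7.2,

$$\mathbb P\big(x_0+\sigma Wz\notin\mathcal G\text{ for all these }z\big)\le\mathbb P\big(g^\top z\le a\text{ for all these }z\big).$$

Let the finite sets increase to a dense subset of the nonnegative unit vectors. With $g_+$ the positive part of $g$, the failure probability is then at most

$$\mathbb P(\|g_+\|\le a_0)\le e^{a_0^2/2}\,\mathbb E\,e^{-\|g_+\|^2/2}=4D(\theta_0)\Big(\frac12+\frac1{2\sqrt2}\Big)^m\le4D(\theta_0)e^{-m/7}.\qquad\square$$

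## 5 Lower bounds

An *evaluation* at $y$ reveals $f$ on an arbitrarily small neighborhood of $y$, and hence every derivative that exists there. In setting (B), it also returns the exact solution of (2) with $r=t$, so that proximal subproblems are counted at unit cost. Each trial of the Algorithm RPPA needs at most two evaluations.

Fix the dimension, a setting and all its parameters. Let $N_*$ be the least number of evaluations with which some randomized algorithm returns, for every admissible $f$, a point with $f<f_*+2\varepsilon$ with probability at least $1/2$. The algorithm may be adaptive and may know all the parameters.

**Theorem 5.1.** *In each of the settings (A), (B) and (C), if $\mu_1\theta_0\ge8000$, then*

$$N_*+1\ \ge\ \frac14\,D(\theta_0/16000)^{1/2}.\tag{11}$$

*This remains true for the subclass of functions that satisfy the eigenvalue bounds on all of $\mathbb R^n$ and have at most one negative Hessian eigenvalue at each point.*

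*Proof.* Take $x_0=0$. Let $U$ be a uniformly distributed orthogonal matrix with first column $U_1$, and let $\xi$ be independent of $U$ and uniform on $[1/2,1]$. Define

$$a_j:=\frac{\mu_j}{500\,\varepsilon},\qquad A:=U\operatorname{diag}(a_j)U^\top,\qquad c:=\xi RU_1,$$

$$Q(x):=(x-c)^\top A(x-c),\qquad f(x):=-3\varepsilon\,\big(1-Q(x)\big)_+^3.$$

This function is $C^2$, attains $f_*=-3\varepsilon$ at $c$, and vanishes outside the closed convex set $\mathcal E:=\{Q\le1\}$.

We first check that $f$ is admissible. On $\mathcal E$,

$$\nabla^2f=18\varepsilon(1-Q)^2A-72\varepsilon(1-Q)\,A(x-c)(x-c)^\top A.$$

Thus $\lambda_j\le18\varepsilon a_j\le\Lambda_j$, and at most one eigenvalue is negative. Since $\|A(x-c)\|^2\le a_1$ on $\mathcal E$, we also have $\lambda_n\ge-72\mu_1/500$. In setting (B), $\mu_1\le2\rho$, so that $\lambda_n\ge-\rho$.

Along a line of unit speed in $\mathcal E$, we have $|Q'|\le2\sqrt{a_1}$ and $0\le Q''\le2a_1$. Consequently,

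$$|f'''|=18\varepsilon\,\big|Q'^3-3(1-Q)Q'Q''\big|\le360\,\varepsilon a_1^{3/2}.$$

The norm of a symmetric trilinear form is attained on the diagonal, so this number is a Lipschitz constant for the Hessian. In setting (C), $a_1\le8/(500b^2)$, and the constant is at most $360(8/500)^{3/2}M<M$.

Next, we bound the probability that a fixed point $x$ lies in $\mathcal E$. Put $\gamma_j:=R^2a_j$, so that $\gamma_1\ge16$, and $v:=U^\top x/R$. Then $x\in\mathcal E$ means

$$\gamma_1(v_1-\xi)^2+\sum_{j\ge2}\gamma_jv_j^2\le1.$$

This forces $|v_1-\xi|\le\gamma_1^{-1/2}\le1/4$. Hence $v_1\ge1/4$, so that $x\ne0$, and

$$\sum_{j\ge2}\gamma_jv_j^2\le16v_1^2.\tag{12}$$

Given $U$, the condition on $\xi$ has probability at most $4/\sqrt{\gamma_1}$. Condition (12) depends only on the direction of $v$, which is uniform. For independent standard normal variables $\zeta_j$, its probability is therefore at most

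$$\mathbb E\exp\Big(\frac{16\zeta_1^2-\sum_{j\ge2}\gamma_j\zeta_j^2}{64}\Big)=\sqrt2\prod_{j\ge2}(1+\gamma_j/32)^{-1/2}.$$

Since $\gamma_1\ge16$ implies $32/\gamma_1\le3/(1+\gamma_1/32)$, we obtain

$$\mathbb P(x\in\mathcal E)\le\sqrt3\,D(\theta_0/16000)^{-1/2}.$$

Finally, fix the random choices of an algorithm with $N$ evaluations, and run it on the zero function. Its queries and output form at most $N+1$ points, which do not depend on $(U,\xi)$. Outside $\mathcal E$, evaluations of $f$ and of the zero function agree. This includes the proximal point in setting (B), since $y\notin\mathcal E$ is a stationary point of its own strongly convex subproblem.

If all these points miss $\mathcal E$, the run on $f$ is identical and returns the value $0=f_*+3\varepsilon$. Averaging over $(U,\xi)$ and the random choices gives

$$\frac12\le\sqrt3\,(N+1)\,D(\theta_0/16000)^{-1/2},$$

which implies (11). □

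The upper and lower bounds are combined next.

**Corollary 5.2.** *In each setting, suppose that $\mu_1\theta_0\ge8000$. Then $\log(4N_*+4)$ lies between two positive absolute multiples of $\log(4D(\theta_0))$. If, in addition, $\Lambda_1=\dots=\Lambda_k$ and $\Lambda_j=0$ for $j>k$, then, for every $n\ge k$,*

$$\frac14\Big(\frac{\mu_1\theta_0}{16000}\Big)^{k/2}-1\ \le\ N_*\ \le\ 2\big\lceil(100\,\mu_1\theta_0)^{k/2}\big\rceil.$$

*Proof.* For the upper bounds, take $N=\lceil1/\pi_\sigma\rceil$ in Theorem 4.6, and use (9) with $K=1$, or (10). For the lower bounds, use (11) and $\log(1+ca)\ge c\log(1+a)$, valid for $a\ge0$ and $0\le c\le1$. □

Table 1 lists some consequences. Its fourth row uses (11) and (9) with $K=\log(1/\varepsilon)$.

**Table 1.** Complexity as $\varepsilon\downarrow0$, in the worst case over the dimension. The constants may depend on $k$ or $\alpha$.

| Eigenvalue bounds on $\Omega$ | Setting | Complexity |
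|---|---|---|
| at most $k$ positive, each at most $L$ | (A) | $N_*=\Theta\big((LR^2/\varepsilon)^{k/2}\big)$ |
| at most $k$ positive, of any size | (B) | $N_*=\Theta\big((\rho R^2/\varepsilon)^{k/2}\big)$ |
| at most $k$ positive, of any size | (C) | $N_*=\Theta\big((MR^3/\varepsilon)^{k/3}\big)$ |
| $\Lambda_j=Le^{-j}$ | (A) | $\log N_*\sim\frac14\log^2(1/\varepsilon)$ |
| $\Lambda_j=Lj^{-\alpha}$, $\alpha>1$ | (A) | $\log N_*=\Theta\big((LR^2/\varepsilon)^{1/\alpha}\big)$ |
| $\sum_j\Lambda_j=\infty$ | (A) | unbounded in $n$ |

In the third row, each trial uses one gradient, at most $k+1$ Hessian-vector products and one function value.

**Remark 5.3.** *Under the hypothesis of Theorem 5.1, a dimension-free method needs both randomness and distant points. For a deterministic method with $N+1<n$, repeat the construction with $\xi=1$ and with $U_1$ orthogonal to the $N+1$ points. All of them then miss $\mathcal E$. For a randomized method whose queries and output lie within distance $\bar R$ of $x_0$, the necessary condition $v_1\ge1/4$ has probability at most $\exp(-nR^2/(32\bar R^2))$ at each point, by the usual bound for spherical caps.*

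## 6 Final remarks

We have shown that a determinant formed from upper bounds on the Hessian eigenvalues governs the cost of global minimization. The bounds are needed only at nearly optimal points, and the eigenvectors are free. Independent restarts of a single proximal step are optimal in the sense of Corollary 5.2.

For $k$ equal positive eigenvalue bounds, the upper and lower estimates agree up to a factor $C^k$, with $C$ absolute. For general bounds they agree on the logarithmic scale, and we do not know whether the loss $1/K$ in the exponent of (9) can be removed. The results concern unconstrained problems and exact arithmetic, and no numerical performance is claimed. Remark 5.3 shows that a dimension-free theory for methods confined to a bounded set would require further hypotheses.

## 7 Appendix

Steihaug's method applies conjugate gradients to $q(s)=g^\top s+\frac12s^\top Bs$, starting from $s_0=0$. It stops on the boundary of a given ball if it meets a direction of nonpositive curvature or if an iterate leaves the ball. In setting (C), it otherwise stops at a zero residual or at the iteration limit. We use the following classical facts. For the monotonicity of the norms, see [17, Theorem 2.1].

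**Theorem 7.1.** *Let $B\succ0$ and $s_*=-B^{-1}g$. The conjugate gradient iterates, held at $s_*$ after termination, have nondecreasing norms bounded by $\|s_*\|$. For every polynomial $P$ of degree at most $i$ with $P(0)=1$,*

$$q(s_i)-q(s_*)\le\tfrac12\,s_*^\top BP(B)^2s_*.$$

The second result is Neeman's multidimensional noise stability theorem [13].

**Theorem 7.2.** *Let $(m_{ij})$ be a positive semidefinite $l\times l$ matrix with nonnegative entries and unit diagonal. Let $X_1,\dots,X_l$ be centered, jointly Gaussian vectors in $\mathbb R^n$ with $\mathbb E\,X_iX_j^\top=m_{ij}I$. Let $A_i\subset\mathbb R^n$ be measurable, and let $H_i=\{x:x_1\le a_i\}$ have the same standard Gaussian measure as $A_i$. Then*

$$\mathbb P(X_i\in A_i\text{ for all }i)\le\mathbb P(X_i\in H_i\text{ for all }i).$$
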